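# On Consistent Decoding in LLMs: How Ties Determine Which End Goals Are Tractable

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model supplies next-token probabilities, and a decoder must turn them into an output that serves an end goal. Trauger and Tewari (2025) showed that for one family of goals, the N-gram Hamming losses, every consistent decoder needs exponentially many queries to the model. We ask which goals have an efficient consistent decoder, and we answer this for every loss on a finite set of outputs. The answer depends on one number, the *tie width* $w$. It is the largest number of prefixes that affect the comparison among a set of simultaneously optimal outputs. Every consistent decoder, deterministic or stochastic, needs $w$ queries on an open set of distributions. Conversely, $1+\binom w2$ queries always suffice. Both bounds are attained exactly for every $w\ge 2$, and a polynomial gap between width and query complexity occurs even with a two-token vocabulary. The characterization also holds when each next-token distribution is restricted to a known convex set. As applications, we obtain the exact query complexity of edit distance, longest common subsequence, numerical answers and final-answer accuracy.

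## 1 Introduction

Large language models are trained to predict one token at a time, but their outputs are judged as a whole. A translation is compared with a reference, a number is compared with the true value, and a chain of reasoning is graded by its final answer. The decoder has to bridge this gap, and its main cost is the number of times it calls the model.

Trauger and Tewari (2025) treat this as a question of surrogate loss consistency. They assume that the next-token predictor converges to the truth, and ask whether the risk of the decoder converges to the best possible risk. For the N-gram Hamming loss they show that lookahead and sampling can fail, and that a decoder which is optimal for all distributions needs exponentially many queries. Their argument uses the uniform distribution, under which every output has the same risk. This suggests a question about all end goals at once. *Are large ties the only obstacle to efficient consistent decoding?*

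Earlier work mostly studies one loss at a time. Finding the most probable string is NP-hard for several kinds of model (Casacuberta and de la Higuera, 2000; Chen et al., 2018), and is efficient when that string has large probability (de la Higuera and Oncina, 2014). Sampling gives approximate guarantees for minimum Bayes risk decoding (Ichihara et al., 2025). Rege (2026) compares forms of query access to a language model. Two results on general losses are closer to ours. Ramaswamy and Agarwal (2016) use ties between optimal outputs to bound the dimension of convex surrogates from below. Liu (2026) classifies the fixed decision problems that can be solved exactly in polynomial time when the distribution is described by a sampling circuit. We know of no earlier characterization of the losses that can be decoded with few next-token queries.

We show that the answer to the question above is yes. We attach to each loss a number $w$, its tie width, and prove that the number $Q$ of queries needed for consistency satisfies

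$$w\;\le\;Q\;\le\;1+\binom w2 .$$

Neither inequality can be improved for any $w\ge2$. The upper bound is the less expected half. The width only compares outputs that are optimal at the same time, whereas a decoder must rule out every competing output under every completion of what it has seen. The main step is to show that a tie which cannot be enlarged rules out all competitors by itself.

We borrow several ideas from decision tree complexity. Repeatedly querying one of a family of intersecting certificates goes back to Blum and Impagliazzo (1987); see Buhrman and de Wolf (2002), and Drucker (2009) for search problems. Our lower bound for stochastic decoders ends with the sensitivity argument of Nisan (1991). Our extremal losses use the pointers of Göös, Pitassi and Watson (2015) and the triangular set system familiar from quorum systems (Peleg and Wool, 2002).

Section 2 fixes notation and Section 3 states the problem. Section 4 gives the characterization and shows that it is tight. Section 5 applies it to common end goals. All proofs are in Appendix A.

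## 2 Notation and background

Let $\mathcal V$ be a finite vocabulary, which may contain a padding token, and let $\mathcal Y\subseteq\mathcal V^L$ be nonempty. Let $\mathcal U$ be the set of prefixes of length $0,\dots,L-1$ of sequences in $\mathcal Y$. The empty prefix is the *root*. A *tree* is a possibly empty subset of $\mathcal U$ that is closed under taking prefixes. A *leaf* of a tree is an element with no proper extension in that tree.

A *predictor* is a family $p=(p_u)_{u\in\mathcal U}$, where $p_u$ is a distribution on the tokens that may follow $u$. It induces a distribution on $\mathcal Y$, and $p(u)$ denotes the probability of starting with $u$. We write $p[u\leftarrow z]$ for the predictor obtained by replacing $p_u$ with $z$. For $h:\mathcal Y\to\mathbb R$, conditional expectations are defined by

$$\mathbb E_p[h\mid y]=h(y),\qquad \mathbb E_p[h\mid u]=\sum_v p_u(v)\,\mathbb E_p[h\mid uv]. \tag{1}$$

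### 2.1 Expected risk

An end goal is a loss $\ell:\mathcal A\times\mathcal Y\to\mathbb R$, where $\mathcal A$ is a finite nonempty set of outputs. The usual case is $\mathcal A=\mathcal Y$. Other choices allow short answers or abstention. We write $\ell_a=\ell(a,\cdot)$ and

$$R_a(p)=\mathbb E_p[\ell_a],\qquad B(p)=\operatorname*{arg\,min}_{a\in\mathcal A}R_a(p).$$

We call $B(p)$ the *tie* at $p$, even when it has one element.

### 2.2 Decoders

A decoder $\mathcal D$ knows $\ell$, makes adaptive queries to $p$, and returns an output $\mathcal D(p)\in\mathcal A$. It may use internal randomness. A query to $u$ returns the vector $p_u$. We count only queries, and place no limit on other computation.

A prefix other than the root may be queried only after its parent. This reflects how an autoregressive model processes text, and it is the local-reset rule of Rege (2026). Dropping the rule changes query counts by a factor of at most $L$. Charging separately for each entry of $p_u$ changes them by a factor of at most $|\mathcal V|$.

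## 3 Problem setup

For each $u\in\mathcal U$, let $K_u$ be a closed convex set of distributions on the tokens that may follow $u$, containing a strictly positive vector. The *model class* is $\mathcal K=\prod_uK_u$, and it is known to the decoder. The main case is the *unrestricted class*, in which each $K_u$ is the whole simplex. Smaller sets express prior knowledge, such as closeness to a known draft model.

Let $K_u^\circ$ be the relative interior of $K_u$, and let $\mathcal K^\circ=\prod_uK_u^\circ$. Every predictor in $\mathcal K^\circ$ has full support. Open sets are taken relative to $\mathcal K$, and "almost every" refers to Lebesgue measure on its affine hull.

Following Trauger and Tewari (2025), we call $\mathcal D$ *consistent* if, whenever $p^i\to p^*$ in $\mathcal K$,

$$\mathbb E\big[R_{\mathcal D(p^i)}(p^*)\big]\;\longrightarrow\;\min_aR_a(p^*).$$

We suppress the prompt. Since the loss is bounded, convergence for each prompt gives convergence of the risk averaged over prompts.

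Let $Q(\ell)$ be the least worst-case number of queries made by a consistent deterministic decoder. For $0\le\delta<1/2$, let $Q_\delta(\ell)$ be the infimum of the worst-case expected number of queries, over decoders with $\Pr[\mathcal D(p)\in B(p)]\ge1-\delta$ for all $p\in\mathcal K$. Our aim is to determine these quantities from $\ell$.

## 4 Consistency for an arbitrary loss

### 4.1 Consistency is exact optimality

We first remove the limit from the problem. No continuity assumption on the decoder is needed.

**Proposition 1.** *A decoder is consistent if and only if, for every $p\in\mathcal K$, its output lies in $B(p)$ with probability one. The same holds if consistency is defined using convergence of the conditionals in KL-divergence.*

The proof is in Appendix A.1. In particular, $Q_0(\ell)$ is the cost of consistency for stochastic decoders.

### 4.2 Tie width

For $h:\mathcal Y\to\mathbb R$, let

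$$T(h)=\{u\in\mathcal U:\ p\mapsto\mathbb E_p[h\mid u]\text{ is not constant on }\mathcal K\}.$$

In the unrestricted class, $u\in T(h)$ exactly when $h$ takes more than one value on the sequences that start with $u$. For $B\subseteq\mathcal A$, let

$$T(B)=\bigcup_{a,b\in B}T(\ell_a-\ell_b).$$

These are the prefixes after which the comparison among the members of $B$ is still unsettled. The *tie width* of $\ell$ is

$$w(\ell)=\max_{p\in\mathcal K^\circ}\big|T(B(p))\big| .$$

Whole ties matter here, and pairs are not enough. For the 0-1 loss, each pair of outputs involves fewer than $2L$ prefixes, but the uniform distribution ties all outputs together.

We use the following facts, proved in Appendix A.2.

**Lemma 4.1.** *Let $h,h':\mathcal Y\to\mathbb R$.*

1. *$T(h)$ is a tree, and on $\mathcal K$ the value $\mathbb E_p[h]$ depends only on $(p_u)_{u\in T(h)}$.*
2. *$T(\alpha h+\beta h')\subseteq T(h)\cup T(h')$ for all real $\alpha,\beta$.*
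3. *If $u$ is a leaf of $T(h)$ and $p\in\mathcal K^\circ$, then $\mathbb E_{p[u\leftarrow z]}[h]>\mathbb E_p[h]$ for some $z\in K_u^\circ$.*

Our main result is the following.

**Theorem 4.2.** *For every model class and every loss, with $w=w(\ell)$,*

$$w\;\le\;Q_0(\ell)\;\le\;Q(\ell)\;\le\;1+\binom w2,\qquad\text{and}\qquad Q_\delta(\ell)\ge(1-2\delta)\,w .$$

*Hence a family of losses has consistent decoders with polynomially many queries if and only if its tie width is polynomially bounded.*

The next two subsections give the two directions.

### 4.3 Every consistent decoder must read the widest tie

One might hope to avoid the lower bound by excluding the distributions at which ties occur. The next theorem shows that removing a null set does not help.

**Theorem 4.3.** *There is a nonempty open set $O\subseteq\mathcal K^\circ$ with the following property. Suppose $\Pr[\mathcal D(p)\in B(p)]\ge1-\delta$ for almost every $p\in\mathcal K$. Then, for almost every $q\in O$, the decoder makes at least $(1-2\delta)w(\ell)$ queries to $q$ in expectation. If the hypothesis holds for every $p\in\mathcal K$ with $\delta=0$, then the conclusion holds for every $q\in O$.*

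The proof is in Appendix A.3. This gives both lower bounds in Theorem 4.2.

### 4.4 Maximal-tie decoding

Suppose for now that the predictor $p$ lies in $\mathcal K^\circ$. After querying a tree $S$, the decoder knows that $p$ belongs to

$$\Sigma_S=\{q\in\mathcal K^\circ:\ q_u=p_u\text{ for all }u\in S\}.$$

A *maximal tie for $S$* is an inclusion-maximal member of $\{B(q):q\in\Sigma_S\}$. The decoder can find one without further queries.

> **Algorithm 1: Maximal-tie decoding**
>
> 1. If $w(\ell)\ge1$, query the root. Let $S$ denote the set of prefixes queried so far.
> 2. Let $B$ be the first maximal tie for $S$, in a fixed order.
> 3. If $T(B)\subseteq S$, return the first member of $B$.
> 4. Otherwise query all of $T(B)\setminus S$, parents first, and go to step 2.

The algorithm examines a tie that *could* occur, which need not resemble the tie at $p$. Its analysis rests on the next lemma.

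**Lemma 4.4.** *Let $B$ be a maximal tie for $S$, and let $q\in\Sigma_S$ satisfy $B(q)=B$.*

1. *If $q'\in\Sigma_S$ agrees with $q$ on $T(B)$, then $B(q')=B$.*
2. *If $B'\ne B$ is another maximal tie for $S$, then $T(B)\cap T(B')$ contains a prefix outside $S$.*

Part 1 holds even though the risks of the other outputs may depend on exponentially many prefixes outside $T(B)$. As those conditionals vary continuously, a competitor would have to join the tie before overtaking it, and maximality forbids this. By part 2, each round then queries a new prefix from every maximal tie. So the rounds cost at most $w-1,w-2,\dots,1$ queries.

Appendix A.4 proves the lemma. Appendix A.5 proves the upper bound of Theorem 4.2, including for predictors on the boundary of $\mathcal K$.

### 4.5 The quadratic bound is attained

In this subsection the model class is unrestricted. Proposition 4 below gives losses with $Q=w$ for every $w\ge1$. The other end of Theorem 4.2 is also exact, and at that end randomness saves only a constant factor.

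**Theorem 4.5.** *For every $w\ge2$ there are a vocabulary $\mathcal V$ and a loss with $\mathcal A=\mathcal Y=\mathcal V^2$ such that*

$$w(\ell)=w,\qquad Q(\ell)=1+\binom w2,\qquad Q_\delta(\ell)\ge\frac{(1-2\delta)^2}{2}\binom w2 .$$

The vocabulary in this construction is very large. A vocabulary of polynomial size already gives a quadratic gap, and two tokens give exponent $3/2$ up to logarithmic factors.

**Theorem 4.6.** *Let $k\ge2$. For all sufficiently large $L$ there are losses with $\mathcal A=\mathcal Y=\mathcal V^L$ of the following two kinds.*

1. *$|\mathcal V|=k$, the loss reads only the first six tokens of $y$, $w(\ell)\le9k$, and $Q(\ell)\ge k^2$.*
2. *$|\mathcal V|=2$, the loss reads only the first $O(\log k)$ tokens of $y$, $w(\ell)=O(k^2\log^2k)$, and $Q(\ell)\ge k^3$.*

The proofs are in Appendices A.6 to A.8. The difficulty is that ties must stay narrow at every predictor, including those that put almost no mass on the prefixes that encode the hard instance.

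### 4.6 Allowing excess risk

The square is needed only for exact optimality. If a small excess risk is acceptable, the dependence on $w$ becomes linear, and the queries need not depend on the goal.

**Proposition 2.** *Let $0<\tau\le1$. Querying every prefix $u$ with $p(u)\ge\tau$ takes at most $L/\tau$ queries. For every loss with values in $[0,1]$, the answers determine an output $a$ with*

$$R_a(p)-\min_bR_b(p)\le2\tau\,w(\ell).$$

The proof is in Appendix A.9.

## 5 Consistency for common end goals

In this section $\mathcal Y=\mathcal V^L$ with $|\mathcal V|\ge2$, and the model class is unrestricted. Thus $|\mathcal U|=(|\mathcal V|^L-1)/(|\mathcal V|-1)$. The proofs are in Appendix A.10.

### 5.1 String distances

Let $\mathrm{LCS}(a,y)$ be the length of a longest common subsequence. This is the quantity behind ROUGE-L (Lin, 2004).

**Proposition 3.** *Let $\mathcal A=\mathcal Y$. For the Levenshtein distance, for $L-\mathrm{LCS}(a,y)$, and for each N-gram Hamming loss $\sum_{i=1}^{L-N+1}\mathbf 1\{a_{i:i+N-1}\ne y_{i:i+N-1}\}$, we have $w(\ell)=Q(\ell)=|\mathcal U|$.*

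The last case recovers the exponential bound of Trauger and Tewari (2025). By Theorem 4.3, all three losses remain exponentially hard for decoders that err with probability $1/3$ and that ignore a null set of predictors.

### 5.2 Numerical answers

Language models are also used for regression by decoding digits (Song and Bahri, 2025). Read each sequence as an integer in base $|\mathcal V|$, most significant digit first, and let $\mathcal A=\mathcal Y$.

**Proposition 4.** *For the absolute error $|a-y|$ we have $w(\ell)=Q(\ell)=L$. For the squared error $(a-y)^2$ we have $w(\ell)=Q(\ell)=|\mathcal U|$.*

### 5.3 Final answers and abstention

Let $\mathrm{ans}:\mathcal Y\to\mathcal C$ be a surjection that extracts a final answer from a sequence. The output $c\in\mathcal C$ has loss $\ell_c(y)=\mathbf 1\{\mathrm{ans}(y)\ne c\}$. Let $t=\max_c|T(\ell_c)|$.

**Proposition 5.** *If $\mathcal A=\mathcal C$, then $w(\ell)$ and $Q(\ell)$ both equal the number of prefixes that do not yet determine the answer. If the decoder may also abstain at cost $1-\tau$, where $0<\tau<1$, then $w(\ell)\le t/\tau$ and $Q(\ell)\le1+t^2/(2\tau^2)$.*

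When the answer is the whole sequence, $t=L$. The reject option of Chow (1970) therefore turns an exponential goal into a polynomial one, because it limits how many answers can tie.

## 6 Conclusion and future work

Up to a square, the number of queries needed to decode consistently is the width of the widest tie that the end goal allows, and the square cannot be removed. The tie at the uniform distribution used by Trauger and Tewari (2025) is thus an instance of the only obstacle there is. To decide whether a goal can be decoded with few queries, it is enough to examine which outputs can be optimal together.

Several questions remain. For a fixed vocabulary, we have only shown that the best exponent relating $Q$ to $w$ lies between $3/2$ and $2$. Our upper bound counts calls to the model, and finding a maximal tie may be computationally hard. It would be useful to know for which descriptions of a loss it is easy. Finally, goals such as sequence-level cross entropy score the output distribution of the decoder rather than its output, and they are outside our setting.

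## A Proofs and examples

### A.1 Proof of Proposition 1

Apply consistency to the constant sequence $p^i=p$. The expected excess risk at $p$ is then zero, so $\mathcal D(p)\in B(p)$ almost surely.

Conversely, let $p^i\to p^*$ and put $\epsilon_i=\max_a|R_a(p^i)-R_a(p^*)|$. Risks are polynomials in the conditionals, so $\epsilon_i\to0$. Every $a\in B(p^i)$ satisfies $R_a(p^*)\le\min_bR_b(p^*)+2\epsilon_i$, which gives consistency.

Constant sequences converge in KL-divergence, and convergence in KL-divergence implies ordinary convergence by Pinsker's inequality. This proves the last sentence. ∎

### A.2 Proof of Lemma 4.1

*Part 1.* Suppose $uv\in T(h)$, and take two predictors in $\mathcal K$ with different values of $\mathbb E[h\mid uv]$. These values depend only on the conditionals at $uv$ and its extensions. In both predictors, replace all other conditionals by those of a fixed $p^\circ\in\mathcal K^\circ$. Since $p^\circ_u(v)>0$, equation (1) shows that the two values of $\mathbb E[h\mid u]$ differ. Thus $u\in T(h)$, and $T(h)$ is a tree.

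Now expand (1) from the root, stopping at each prefix outside $T(h)$ and at each full sequence. The values at the stopping points are constant on $\mathcal K$. So the result depends only on the conditionals in $T(h)$.

*Part 2* follows from linearity of conditional expectation.

*Part 3.* Since $u$ is a leaf, each $m_v=\mathbb E[h\mid uv]$ is constant on $\mathcal K$. Hence

$$\mathbb E_{p[u\leftarrow z]}[h]-\mathbb E_p[h]=p(u)\,\langle z-p_u,m\rangle .$$

We have $p(u)>0$. The linear function $\langle\cdot,m\rangle$ is not constant on $K_u$, because $u\in T(h)$. It therefore increases in some direction within the affine hull of $K_u$. A small step from $p_u\in K_u^\circ$ in that direction gives $z$. ∎

### A.3 Proof of Theorem 4.3

Choose $p\in\mathcal K^\circ$ so that $B=B(p)$ and $T=T(B)$ satisfy $|T|=w(\ell)$.

Fix $a\in B$ and a leaf $u$ of $T$. By Lemma 4.1(2), $T=\bigcup_{b\in B}T(\ell_a-\ell_b)$. So $u$ is a leaf of $T(\ell_a-\ell_b)$ for some $b\in B$. Since $R_a(p)=R_b(p)$, Lemma 4.1(3) gives $z\in K_u^\circ$ with $R_a>R_b$ at $p[u\leftarrow z]$.

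There are finitely many pairs $(a,u)$. By continuity, there are an open neighbourhood $O\subseteq\mathcal K^\circ$ of $p$ and nonempty open sets $Z_{a,u}\subseteq K_u^\circ$ such that

$$B(q)\subseteq B\quad\text{and}\quad a\notin B(q[u\leftarrow z])\qquad\text{for all }q\in O,\ z\in Z_{a,u}. \tag{2}$$

Let $G$ be a set of full measure on which $\mathcal D$ is optimal with probability at least $1-\delta$. Almost every $q\in O$ has the following three properties.

- It lies in $G$.
- For every $u$, we have $q[u\leftarrow z]\in G$ for almost every $z\in K_u$. This follows from Fubini's theorem.
- Two outputs have equal risk at $q$ only if they have equal risk throughout $\mathcal K$. This holds because the zero set of a nonzero polynomial is null.

Fix such a $q$, an output $a\in B(q)$ and a leaf $u$ of $T$. Choose $z\in Z_{a,u}$ with $q'=q[u\leftarrow z]\in G$. All members of $B(q)$ have the same risk function as $a$, so (2) gives $B(q)\cap B(q')=\varnothing$.

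Run $\mathcal D$ on $q$ and on $q'$ with the same random seed. The runs agree unless the first one queries $u$. Therefore

$$1-\delta\le\Pr[\mathcal D(q)\in B(q)]\le\Pr[\mathcal D\text{ queries }u\text{ on }q]+\delta .$$

Every element of $T$ is a prefix of a leaf, and parents are queried first. So every element of $T$ is queried with probability at least $1-2\delta$. Summing over $T$ proves the first claim.

Finally, suppose $\mathcal D$ is almost surely optimal at every predictor, and fix any $q\in O$. Suppose that, with positive probability, $\mathcal D$ returns some $a\in B(q)$ without querying some leaf $u$ of $T$. Then it also returns $a$ with positive probability on $q[u\leftarrow z]$ for $z\in Z_{a,u}$. This contradicts (2). So $\mathcal D$ queries all of $T$ almost surely. ∎

### A.4 Proof of Lemma 4.4

*Part 1.* Let $\Sigma'$ be the set of predictors in $\Sigma_S$ that agree with $q$ on $T(B)$. It is a product of convex sets, so it is connected. By Lemma 4.1(1), the members of $B$ have equal risks at every point of $\Sigma'$.

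Let $E=\{q'\in\Sigma':B\subseteq B(q')\}$. This set contains $q$ and is closed in $\Sigma'$. If $q'\in E$, then $B(q')=B$ by maximality. So every output outside $B$ is strictly suboptimal at $q'$, and it remains so at all nearby $q''\in\Sigma'$. For these $q''$, the set $B(q'')$ is a nonempty subset of $B$. It equals $B$, because the members of $B$ have equal risks.

Thus $E$ is also open in $\Sigma'$. By connectedness $E=\Sigma'$, and $B(q')=B$ for all $q'\in\Sigma'$.

*Part 2.* Let $B'=B(q')$ with $q'\in\Sigma_S$, and suppose $T(B)\cap T(B')\subseteq S$. Define $q''$ to equal $q$ on $T(B)$ and $q'$ elsewhere. Then $q''\in\Sigma_S$. Since $q$ and $q'$ agree on $S$, the predictor $q''$ agrees with $q'$ on all of $T(B')$. Applying part 1 twice gives $B=B(q'')=B'$, a contradiction. ∎

### A.5 Proof of Theorem 4.2

The lower bounds follow from Theorem 4.3, and $Q_0\le Q$ follows from Proposition 1. It remains to prove the upper bound.

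*Interior predictors.* Run Algorithm 1 on $p\in\mathcal K^\circ$. The set $S$ is always a union of trees, so the queries are allowed. Suppose the algorithm stops with $B=B(q)$, where $q\in\Sigma_S$ and $T(B)\subseteq S$. Then $p$ agrees with $q$ on $T(B)$, so $B(p)=B$ by Lemma 4.4(1). The output is therefore optimal.

If $w=0$, the algorithm stops without a query. Let $w\ge1$ and define

$$r(S)=\max_{q\in\Sigma_S}|T(B(q))\setminus S| .$$

Every nonempty tree contains the root, so $r(S)\le w-1$ after step 1.

Consider a round that chooses $B$ with $T(B)\not\subseteq S$. It makes at most $r(S)$ queries and produces $S'=S\cup T(B)$. We claim that $r(S')\le r(S)-1$.

Take any $q\in\Sigma_{S'}$. Since $\Sigma_{S'}\subseteq\Sigma_S$, the tie $B(q)$ is contained in a maximal tie $B'$ for $S$. The tree $T(B')$ contains an element of $T(B)\setminus S$. This is clear if $B'=B$, and otherwise it is Lemma 4.4(2). Hence

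$$|T(B(q))\setminus S'|\le|T(B')\setminus S'|\le|T(B')\setminus S|-1\le r(S)-1,$$

which proves the claim. The algorithm stops at the latest when $r(S)=0$. Its total cost is at most

$$1+(w-1)+(w-2)+\dots+1=1+\binom w2 .$$

*All predictors.* Fix $p^\circ\in\mathcal K^\circ$. For $p\in\mathcal K$ and $j\ge1$, put $p_u^{(j)}=(1-1/j)p_u+p_u^\circ/j$. Then $p^{(j)}\in\mathcal K^\circ$ and $p^{(j)}\to p$. One query to $p_u$ reveals $p_u^{(j)}$ for all $j$.

The decoder keeps an infinite set $J$ of indices on which Algorithm 1 has so far made the same moves. Initially $J$ contains all positive integers. There are finitely many possible next moves, each a query or an output. The decoder makes the first move, in a fixed order, that occurs for infinitely many $j\in J$. It then discards the indices with a different move.

The resulting sequence of moves is that of Algorithm 1 on infinitely many $p^{(j)}$. So it obeys the query bound, and its output lies in $B(p^{(j)})$ for infinitely many $j$. By continuity the output lies in $B(p)$. Proposition 1 now gives consistency. ∎

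### A.6 From unambiguous terms to losses

Let $I$ be a set of $n$ *cells* and let $\Gamma$ be a finite alphabet. A *term* $t$ assigns symbols to a nonempty set of cells $\operatorname{dom}t$, and its *size* is $|\operatorname{dom}t|$. An assignment $x\in\Gamma^I$ *satisfies* $t$ if it extends $t$.

A family of terms is *unambiguous* if any two distinct terms assign different symbols to some common cell. It is *evasive* if an adversary, asked for the cells one at a time in any order, can answer the first $n-1$ so that the following holds. One value of the last cell satisfies some term, and another value satisfies none.

Identify the cells with distinct strings in $\mathcal V^d$ and the symbols with distinct strings in $\mathcal V^m$. Let $\mathcal Y=\mathcal V^{d+m}$. For a term $t$, let

$$W_t=\{cs:\ c\in\operatorname{dom}t,\ s\in\mathcal V^m,\ s\ne t(c)\}$$

be the set of sequences that contradict $t$. If $t$ and $t'$ disagree at $c$, then every sequence starting with $c$ lies in $W_t\cup W_{t'}$. So for every predictor,

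$$p(W_t)+p(W_{t'})\ge p(c). \tag{3}$$

For $x\in\Gamma^I$, let $p^x$ be uniform on the $n$ sequences $c\,x_c$, with uniform conditionals at prefixes of probability zero. The answer to a query that starts with a cell $c$ depends only on $x_c$. All other answers are independent of $x$.

**Lemma A.1.** *Take an unambiguous family of terms of size at most $\kappa$. There is a loss, whose outputs include the terms and a symbol $\bot$, such that*

$$w(\ell)\le\sum_{i<d}|\mathcal V|^i+m\kappa .$$

*Moreover, $B(p^x)=\{t\}$ if $x$ satisfies $t$, and $B(p^x)=\{\bot\}$ if $x$ satisfies no term. If the family is evasive, then every consistent deterministic decoder, on some $p^x$, queries all $n$ cells.*

*Proof.* The outputs are $\bot$, the cells and the terms. Put

$$\ell(\bot,y)=4,\qquad\ell(c,y)=5n\,\mathbf 1\{y\text{ starts with }c\},\qquad\ell(t,y)=3+5n\,\mathbf 1\{y\in W_t\}.$$

We claim that no tie contains two terms. Suppose distinct $t,t'$ lie in $B(p)$, and let them disagree at $c$. Comparison with $\bot$ gives $p(W_t),p(W_{t'})\le1/(5n)$. By (3), $p(c)\le2/(5n)$. Then $R_c(p)\le2<3\le R_t(p)$, a contradiction.

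The trees $T(\ell_\bot)$ and $T(\ell_c)$ contain only prefixes of length less than $d$. The tree $T(\ell_t)$ contains in addition at most $m$ prefixes of $c\,t(c)$ for each $c\in\operatorname{dom}t$. Lemma 4.1(2) now gives the bound on $w(\ell)$.

At $p^x$, the risk of $\bot$ is $4$ and the risk of each cell is $5$. A term has risk $3$ if it is satisfied, and at least $8$ otherwise. This gives $B(p^x)$.

Finally, answer the queries of a deterministic decoder using the adversary. If the decoder stops before querying every cell, continue the adversary on the remaining cells. The two values of the last cell give two predictors that agree with all answers and have disjoint ties. The decoder is wrong on one of them. ∎

**Padding.** Any of our constructions can be put in the form $\mathcal A=\mathcal Y$. First append positions that the loss ignores, until $|\mathcal Y|\ge|\mathcal A|$. Then duplicate outputs until the sizes agree. Neither step changes the tie width. The lower bounds persist, by using uniform conditionals at the new positions.

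### A.7 Proof of Theorem 4.5

Let $k=w-1$. The cells are the pairs $(i,j)$ with $1\le j\le i\le k$. Thus row $i$ has $i$ cells, and $n=\binom w2$. The symbols are $0$, $1$, and the *leaders* $\langle i;j_{i+1},\dots,j_k\rangle$, where $1\le i\le k$ and $1\le j_r\le r$.

There is one term for each cell $(i,j)$ and each leader $\langle i;j_{i+1},\dots,j_k\rangle$. It assigns the leader to $(i,j)$, the symbol $1$ to the rest of row $i$, and the symbol $0$ to $(r,j_r)$ for each $r>i$. Its size is $i+(k-i)=k$.

*The family is unambiguous.* Two distinct terms with leaders in the same row differ on that row. If their leaders are in rows $i<i'$, then the first term puts a $0$ in row $i'$, while the second fills that row with nonzero symbols.

*The family is evasive.* The adversary answers $0$ at the last queried cell of each row, and $1$ otherwise. When a single cell remains, every other row contains exactly one $0$. Setting this cell to $0$ satisfies no term. Setting it to the leader that points to the zeros of the later rows satisfies a term.

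Apply Lemma A.1 with $d=m=1$. Choose $\mathcal V$ large enough to name all cells, symbols and outputs, so that no positions need to be appended. Then $w(\ell)\le1+k=w$. The root must be queried as well as the cells, so $Q(\ell)\ge1+\binom w2$. By Theorem 4.2, both inequalities are equalities.

*Stochastic decoders.* Let $\rho=1-2\delta$, and take a decoder with error at most $\delta$. Draw $x$ by placing one $0$ uniformly and independently in each row, and $1$ elsewhere. No term is satisfied. Replacing the $0$ of row $i$ by a suitable leader satisfies a term. As in Appendix A.3, the decoder must therefore query that cell with probability at least $\rho$.

Let $\alpha_j$ be the probability that this $0$ is found at the $j$-th distinct query to row $i$. Condition on the seed and on the other rows. The order in which row $i$ is queried is then fixed for as long as only ones are seen. Hence $\alpha_j\le1/i$, and the partial sums $s_j=\alpha_1+\dots+\alpha_j$ satisfy $j\ge is_j$. The expected number of queries to row $i$ is at least

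$$\sum_jj\alpha_j\ \ge\ i\sum_js_j\alpha_j\ \ge\ \frac i2\Big(\sum_j\alpha_j\Big)^2\ \ge\ \frac{i\rho^2}2 .$$

Summing over the rows gives $\rho^2n/2$ queries on average over $x$, and hence for some $x$. ∎

### A.8 Proof of Theorem 4.6

Both parts use the pointer function of Göös, Pitassi and Watson (2015), whose properties we verify for completeness. The cells form a $k\times k$ grid. A symbol is a pair consisting of a bit and a pointer, and a pointer is either a cell or $\mathrm{nil}$.

A term chooses a column, and a list $c_1,\dots,c_{k-1}$ containing one cell from each other column. It assigns $(1,c_1)$ to one cell of the chosen column and $(1,\mathrm{nil})$ to the rest of that column. It assigns $(0,c_{i+1})$ to $c_i$ for $i<k-1$, and $(0,\mathrm{nil})$ to $c_{k-1}$. Its size is $2k-1$.

Terms with different chosen columns disagree on a bit. Terms with the same chosen column and no disagreement follow the same pointers, so they are equal. Thus the family is unambiguous.

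The adversary answers $(1,\mathrm{nil})$, except at the last queried cell of each column. There it answers with bit $0$ and a pointer to the cell most recently given bit $0$, or $\mathrm{nil}$ if there is none. At the final cell, bit $1$ with this pointer satisfies a term, while $(0,\mathrm{nil})$ satisfies none. Thus the family is evasive.

**Part 1.** There are $k^2$ cells and $2(k^2+1)\le k^4$ symbols. Apply Lemma A.1 with $|\mathcal V|=k$, $d=2$ and $m=4$, and then pad. This gives $w(\ell)\le1+k+4(2k-1)\le9k$ and $Q(\ell)\ge k^2$.

**Part 2.** Encode each symbol by $\beta=\lceil\log_2(2k^2+2)\rceil$ bits. The grid becomes an unambiguous family on $n=\beta k^2$ Boolean variables, with terms of size $\kappa=\beta(2k-1)$. Take $k$ disjoint copies, called *stages*, with $N=kn$ variables in total.

Give each variable a binary address of length $d=\lceil\log_2k\rceil+\lceil\log_2n\rceil$, consisting of its stage followed by its index within the stage. Let $\mathcal Y=\{0,1\}^{d+1}$. Define $W_t$ and $p^x$ as in Appendix A.6, with these $N$ variables as the cells and $m=1$.

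*The loss.* Write $e_c=Np(c)$ and $\omega_t=Np(W_t)$. Each stage has the following local outputs.

| Local output | Local risk |
|---|---|
| $\bot$ | $1$ |
| a term $t$ of the stage | $10\,\omega_t$ |
| a pair $(t,c)$ with $c\in\operatorname{dom}t$ | $10\,\omega_t+e_c-\tfrac12$ |

Replacing probabilities by indicators gives local losses $\lambda(a,y)$ with these expectations. They take values in $[-\frac12,11N]$. This interval contains $0$ and has length at most $M=12N$.

An output is a list $(a_1,\dots,a_r)$ with $1\le r\le k$, where $a_s$ is a local output of stage $s$. We require that $a_1,\dots,a_{r-1}$ are terms, and that $a_r$ is not a term unless $r=k$. With $\gamma=1/(10M+1)$, the loss is

$$\ell\big((a_1,\dots,a_r),y\big)=\sum_{s=1}^r\gamma^s\lambda(a_s,y).$$

Fix a predictor. Call a local output *nearly best* if its local risk is within $0.1$ of the minimum in its stage.

*Claim 1. Every entry of an optimal list is nearly best.* Suppose $a_s$ is not. Replace it by a local minimizer and delete the later entries. If the minimizer is a term and $s<k$, append $\bot$. The contribution of stage $s$ falls by more than $\gamma^s/10$. The later contributions rise by at most $M\sum_{j>s}\gamma^j\le\gamma^s/10$. This contradicts optimality.

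*Claim 2. If a term $t$ is nearly best, then every nearly best output of its stage is $\bot$, $t$, or a pair $(t,c)$.* Comparison with $\bot$ gives $\omega_t\le0.11$. Comparison with $(t,c)$ gives $e_c\ge0.4$ for all $c\in\operatorname{dom}t$. By (3), every other term $t'$ of the stage has $\omega_{t'}\ge0.29$. So $t'$ and all pairs $(t',c')$ have local risk at least $2.4$. A nearly best output has local risk at most $1.1$, which proves the claim.

*The width.* Let $r$ be the greatest length of an optimal list. By Claim 1, each stage $s<r$ has a nearly best term $t_s$. By Claims 1 and 2, the entries of all optimal lists in that stage are among $\bot$, $t_s$ and the pairs $(t_s,c)$. The trees of their local losses consist of prefixes of addresses in $\operatorname{dom}t_s$. There are at most $\kappa(d+1)$ such prefixes.

In stage $r$, the trees of all local losses consist of prefixes of the addresses of that stage. There are at most $d+4n$ of these. Lemma 4.1(2) gives

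$$w(\ell)\le k\kappa(d+1)+d+4n=O(k^2\log^2k).$$

*The lower bound.* At $p^x$ we have $e_c=1$, and $\omega_t$ is the number of variables at which $x$ contradicts $t$. So each stage has a unique nearly best output. It is the satisfied term if there is one, and $\bot$ otherwise. By Claim 1, the unique optimal list records the satisfied terms in order, and ends with $\bot$ at the first stage, if any, that has none.

Run the grid adversary separately in each stage. Fix the whole symbol of a grid cell when one of its bits is first queried. At the last grid cell of a stage, choose the value that satisfies a term.

Suppose the decoder stops after fewer than $k^3$ queries. Then some stage has an untouched grid cell. Continue all adversaries to obtain an assignment $x$ in which every stage has a satisfied term. Change the last grid cell of that stage to obtain $x'$, in which that stage has none. Both $p^x$ and $p^{x'}$ agree with all answers, and their unique optimal lists differ. Hence $Q(\ell)\ge k^3$. Padding completes the proof. ∎

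### A.9 Proof of Proposition 2

The set $S=\{u\in\mathcal U:p(u)\ge\tau\}$ is a tree with at most $1/\tau$ prefixes of each length. It can be explored from the root, since querying the ancestors of $u$ reveals $p(u)$.

First let $p\in\mathcal K^\circ$. Choose a maximal tie $B=B(q)$ for $S$, with $q\in\Sigma_S$, and output any $a\in B$. Let $q'$ equal $q$ on $T(B)$ and $p$ elsewhere. By Lemma 4.4(1), $a\in B(q')$.

The predictors $p$ and $q'$ differ only on $T(B)\setminus S$. Couple their sequences so that they agree until such a prefix is reached. The total variation distance is then at most $\sum_{u\in T(B)\setminus S}p(u)$. Since the loss takes values in $[0,1]$,

$$R_a(p)-\min_bR_b(p)\le2\sum_{u\in T(B)\setminus S}p(u)\le2\tau\,w(\ell). \tag{4}$$

For general $p\in\mathcal K$, keep the same set $S$ and apply the construction to the predictors $p^{(j)}$ of Appendix A.5. The first inequality in (4) holds for each of them. Choose a pair $(B,a)$ that occurs for infinitely many $j$, and pass to the limit. This gives (4) for $p$, and the choice uses only the answers on $S$. ∎

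### A.10 Proofs of Propositions 3, 4 and 5

We always have $w(\ell)\le Q(\ell)\le|\mathcal U|$. A tree that contains all prefixes of length $L-1$ equals $\mathcal U$. Let $0$ and $1$ denote two distinct tokens.

**Proposition 3.** For an N-gram Hamming loss, all outputs tie at the uniform predictor. If $u$ has length $L-1$, then $\ell_{u0}-\ell_{u1}$ equals $-1$ at $u0$ and $1$ at $u1$. So the tree of this tie is $\mathcal U$.

Now let $\ell$ be either of the other two losses, and put $a=0^L$ and $b=0^{L-1}1$. The loss is zero on the diagonal and at least $1$ elsewhere, and $\ell(a,b)=\ell(b,a)=1$. Consider the distributions that put mass $s$ on $a$ and $1-s$ on $b$, for $s\in[0,1]$. Under each of them, one of $a,b$ has risk at most $1/2$, and every other output has risk at least $1$.

Mix all these distributions with a fixed small amount of the uniform distribution. The optimal outputs still lie in $\{a,b\}$. Also, $b$ is strictly better at $s=0$ and $a$ is strictly better at $s=1$. By continuity, some full-support predictor has tie $\{a,b\}$.

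Let $\nu(y)$ be the number of nonzero tokens of $y$. For both losses, $\ell(a,y)=\nu(y)$. Fix $u$ of length $L-1$. Aligning position by position gives $\ell(b,u1)\le\nu(u)$, so $(\ell_a-\ell_b)(u1)\ge1$.

In any alignment of $u0$ with $b$, a nonzero token of $u$ can be matched to an equal token only at the final position of $b$. If this happens, the final $0$ of $u0$ is unmatched. In either case at least $\nu(u)$ tokens of $u0$ are unmatched, so $\ell(b,u0)\ge\nu(u)$. Thus $(\ell_a-\ell_b)(u0)\le0$, and $u\in T(\ell_a-\ell_b)$. ∎

**Proposition 4.** For the absolute error, $R_{a+1}(p)-R_a(p)=2\Pr_p[y\le a]-1$. This is strictly increasing in $a$ when $p$ has full support. So every such tie is a single output or a pair $\{a,a+1\}$.

The function $\ell_{a+1}-\ell_a$ equals $1$ for $y\le a$ and $-1$ for $y>a$. The sequences extending a prefix form an interval of integers, so its tree consists of the common prefixes of $a$ and $a+1$. There are at most $L$ of them. There are exactly $L$ for the tie $\{0,1\}$, which occurs when $\Pr_p[y=0]=1/2$. Hence $w(\ell)=L$.

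The smallest $a$ with $\Pr_p[y\le a]\ge1/2$ is optimal. It can be found with $L$ queries, as in arithmetic decoding, by moving at each step to the first child at which the cumulative probability reaches $1/2$. So $Q(\ell)=L$.

For the squared error, any full-support distribution with mean $1/2$ has tie $\{0,1\}$. The function $(\ell_0-\ell_1)(y)=2y-1$ is injective, so its tree is $\mathcal U$. ∎

**Proposition 5.** Without abstention, choose a full-support distribution under which all answers are equally likely. Its tie is $\mathcal C$, and $T(\mathcal C)$ is exactly the set of prefixes that do not determine the answer. Querying this tree determines all differences of risks, by Lemma 4.1(1). So $w(\ell)=Q(\ell)=|T(\mathcal C)|$.

With abstention, an optimal answer must have probability at least $\tau$. A tie therefore contains at most $1/\tau$ answers. The loss of abstaining is constant, so its tree is empty. Lemma 4.1(2) gives $w(\ell)\le t/\tau$, and Theorem 4.2 gives the bound on $Q(\ell)$. ∎
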